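\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{HSIC-based tests for independence between two time series\\ with shrinking bandwidths and many lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Li and Zhu (2021) derived the null distribution of Hilbert--Schmidt independence criterion (HSIC) statistics computed from the residuals of two time series models, for fixed smooth kernels and a fixed number of lags. We let both the kernels and the lags change with the sample size $n$. Let $M$ be the largest lag, and let $\beta$ measure how localized the kernels are; for Gaussian kernels with bandwidth $h$ and bounded densities in total dimension $d$, $\beta\asymp h^{-d/2}$. Suppose that each model is fitted separately by a root-$n$ consistent estimator and has a likelihood satisfying a standard local bound. Then every weighted sum of unbiased residual HSIC statistics has the same chi-square mixture approximation as with observed innovations, provided that $M+\beta=o(n/\log^{20}n)$ and the kernels and residual maps have polynomially bounded Lipschitz constants. If the estimators are rounded to mesh $n^{-1/2}$, then $M+\beta=o(n)$ suffices, the kernels need not be continuous, and $\beta=o(n)$ cannot be relaxed to $\beta=O(n)$. A wild bootstrap without refitting is valid in both ranges. These results follow from one finite-sample bound. For fixed smooth kernels, we also obtain diverging lags under the original assumptions, with no likelihood condition.

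\medskip\noindent
{\it Keywords:} diverging number of lags; Hilbert--Schmidt independence criterion; multivariate time series models; shrinking bandwidth; testing for independence; wild bootstrap.
\end{abstract}

\section{Introduction}

Whether two time series should be modelled jointly depends on whether their innovations are related. The usual check fits a model to each series and compares the residuals across lags. Haugh (1976) did so with finitely many cross-correlations, and Hong (1996) let their number grow with the sample size $n$.

Cross-correlations miss non-linear dependence. Wang, Li and Zhu (2021), hereafter WLZ, replaced them by the Hilbert--Schmidt independence criterion (HSIC) of Gretton et al.\ (2005). Their main result (Theorem 3.1; we use the numbering of the arXiv version) gives the null limit of the residual HSIC at one lag and of its sum over lags $0,\dots,M$. There, $M$ is fixed, and so are the kernels, which must have bounded Lipschitz second derivatives. Both restrictions matter. The lag of the dependence is rarely known, and the HSIC tests that attain optimal rates against smooth alternatives use bandwidths tending to zero (Albert et al., 2022; Li and Yuan, 2024).

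Related work relaxes these restrictions only in part. The two optimality papers just cited concern observed i.i.d.\ pairs. Chu (2023) developed a portmanteau test based on distance covariance, with a fixed distance. Duchesne et al.\ (2012) and Ghoudi et al.\ (2024) showed that estimation does not affect residual empirical processes at finitely many lags. Diz-Castro et al.\ (2026) and Ghoshal and Shao (2026) treated fixed kernels for weakly dependent observations, and Li et al.\ (2026) treated the residuals of a single series. Time-shift tests control the level very generally (see Yao and Zhou, 2026), but they rest on a conservative rank inequality and do not give the null distribution. We know of no distribution theory for residual HSIC in which the bandwidth shrinks and the number of lags grows.

This paper supplies such a theory. Let $\beta\ge1$ be the kernel ratio in (\ref{beta}) below, which is constant for fixed kernels. Theorem \ref{t1} bounds the Kolmogorov distance to an explicit chi-square mixture, uniformly over kernels and lag weights. For separately fitted models with root-$n$ consistent estimators and a regular likelihood (Assumption \ref{a1}), it has three consequences.
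\begin{itemize}
\item Ordinary residuals can be used when $M+\beta=o(n/\log^{20}n)$, under polynomial Lipschitz bounds (Assumption \ref{a2}). For two scalar series with bounded innovation densities, this allows a Gaussian or Laplace bandwidth of $n^{-1}\log^{21}n$, far below the size of the residual errors.
\item With rounded estimators, $M+\beta=o(n)$ suffices for bounded kernels that need not be continuous. The order of $\beta$ is then best possible.
\item A wild bootstrap gives asymptotically exact critical values in both ranges.
\end{itemize}
The likelihood condition is not among the assumptions of WLZ. Without it, and under their assumptions, Theorem \ref{t3}(ii) extends their null limit from fixed $M$ to $M=o(n^{1/3})$.

A Taylor expansion of the kernel cannot work once the residual errors exceed the bandwidth, so we compare laws instead. After the estimator is rounded, the law of the residual vector is at most a polynomial factor times an i.i.d.\ law, outside an event of small probability. This step combines Le Cam's discretization with the two-part coding argument of Barron and Cover (1991). We then show that two \emph{independent} distortions of this size hardly change the law of HSIC. The phenomenon resembles the extraction of unbiased bits from two weak sources by an inner product (Chor and Goldreich, 1988). As in Shah and Peters (2020), the first-order bias is a product of two errors. The final Gaussian approximation is Lindeberg's method for multilinear forms; see Rotar' (1979) and Huang et al.\ (2023).

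Section 2 defines the statistics, Section 3 develops their null theory, and Section 4 treats the bootstrap and its power. Section 5 checks the conditions in two models, and Section 6 concludes. All proofs are in the Appendix.

We write $\R$ for the real line, $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms, and $\|\cdot\|_q$ for $L^q$ norms. The index $s\in\{1,2\}$ labels the series. The constant $C$ may change from line to line. It is absolute in Lemmas \ref{l2}--\ref{l3} and Theorems \ref{t1} and \ref{t4}(i).

\section{The HSIC-based test statistics}

\subsection{The criterion and the kernel ratio}

Let $F_s$ be a law on $\R^{d_s}$. Let $k_s$ be a bounded, measurable, positive semi-definite kernel on $\R^{d_s}$ whose reproducing kernel Hilbert space is separable. The kernels may depend on $n$. Put
\[
a_s(x)=k_s(x,\cdot)-\int k_s(y,\cdot)\,dF_s(y),\qquad
K_s(x,y)=\langle a_s(x),a_s(y)\rangle,\qquad
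\Gamma_s=\int a_s\otimes a_s\,dF_s .
\]
For $X_s\sim F_s$, the HSIC is $\Pi(X_1,X_2)=\|E[a_1(X_1)\otimes a_2(X_2)]\|^2$. With characteristic kernels it vanishes only under independence.

Let $\lambda_{s1},\lambda_{s2},\dots$ be the eigenvalues of $\Gamma_s$, and let $\varsigma_s^2=\sum_i\lambda_{si}^2=\iint K_s^2\,dF_s\,dF_s$. We exclude the trivial case $\varsigma_s=0$ and define
\begin{equation}\label{beta}
\beta_s=\sup_xK_s(x,x)/\varsigma_s\ \ge1,\qquad \beta=\beta_1\beta_2 .
\end{equation}
Suppose that $F_s$ has a bounded density and $k_s$ is a Gaussian or Laplace kernel with bandwidth $h_s\to0$. Then $K_s=k_s+O(h_s^{d_s})$ uniformly and $\varsigma_s^2\asymp h_s^{d_s}$, so $\beta\asymp(h_1^{d_1}h_2^{d_2})^{-1/2}$.

\subsection{Test statistics}

As in WLZ, let
\[
Y_{st}=f_s(I_{s,t-1},\theta_{s0},\eta_{st}),\qquad \eta_{st}=g_s(Y_{st},I_{s,t-1},\theta_{s0}).
\]
Here $I_{st}=(Y_{st},Y_{s,t-1},\dots)$, the innovations $\eta_{st}$ are i.i.d.\ with law $F_s$, and $\theta_{s0}$ is interior to $\Theta_s\subset\R^{p_s}$. Each $Y_{st}$ is a function of $\{\eta_{su}:u\le t\}$. The null hypothesis is
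\[
H_0:\ \text{the sequence }\{\eta_{1t}\}\text{ is independent of the sequence }\{\eta_{2t}\}.
\]
Let $\wh I_{st}$ be $I_{st}$ with the unobserved values replaced by fixed constants, and put $\wh g_{st}(\theta)=g_s(Y_{st},\wh I_{s,t-1},\theta)$. The estimator $\wh\theta_{sn}$ is always computed from $Y_{s1},\dots,Y_{sn}$ alone. The \emph{ordinary residuals} are $\wh\eta_{st}=\wh g_{st}(\wh\theta_{sn})$. The \emph{rounded residuals} use the point of $n^{-1/2}\mathbb Z^{p_s}$ nearest to $\wh\theta_{sn}$ (or $\wh\theta_{sn}$ itself, if that point is outside $\Theta_s$). In either case the two residual vectors are independent under $H_0$.

Let $n\ge8$ and $|m|\le M\le n/2$. Put $\mathcal T_m=\{t:1\le t,\,t+m\le n\}$ and $N=N_m=n-|m|$. For $i,j\in\mathcal T_m$, let
\[
k_{1,ij}=k_1(\wh\eta_{1i},\wh\eta_{1j}),\qquad k_{2,ij}=k_2(\wh\eta_{2,i+m},\wh\eta_{2,j+m}).
\]
The single-lag statistic of WLZ is
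\[
S_n(m)=\frac1{N^2}\sum_{i,j}k_{1,ij}k_{2,ij}+\frac1{N^4}\sum_{i,j,u,v}k_{1,ij}k_{2,uv}-\frac2{N^3}\sum_{i,j,u}k_{1,ij}k_{2,iu}.
\]
Its diagonal terms dominate at small bandwidths, so we mainly use its unbiased version (Song et al., 2012; Sz\'ekely and Rizzo, 2014):
\begin{gather*}
U_n(m)=\frac1{N(N-3)}\sum_{i\ne j}\wt k_{1,ij}\wt k_{2,ij},\\
\wt k_{s,ij}=k_{s,ij}-\frac{\sum_{u\ne i}k_{s,iu}+\sum_{u\ne j}k_{s,uj}}{N-2}+\frac{\sum_{u\ne v}k_{s,uv}}{(N-1)(N-2)} .
\end{gather*}
This is the fourth-order U-statistic that corresponds to the V-statistic $S_n(m)$. For non-random weights $w_m$, not all zero and possibly depending on $n$, define the joint statistics
\[
T_n=\sum_{|m|\le M}w_mN_mU_n(m),\qquad V_n=\sum_{|m|\le M}w_mN_mS_n(m).
\]
All the statistics of WLZ are of the form $V_n$. For example, $w_m=1\{m\ge0\}/N_m$ gives their $J_{1n}(M)$.

\section{Asymptotic theory}

\subsection{Technical conditions}

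We call a residual vector $\wh\eta_s=(\wh\eta_{s1},\dots,\wh\eta_{sn})$ \emph{$(\kappa,\delta)$-dominated} if
\begin{equation}\label{dom}
P(\wh\eta_s\in A)\le e^{\kappa}F_s^{\otimes n}(A)+\delta\qquad\text{for all Borel sets }A.
\end{equation}
When $\kappa$ grows, this allows the total variation distance from the i.i.d.\ law to tend to one.

If $F_s$ has a density $\varphi_s$, put
\[
\wh{\mathcal L}_{sn}(\theta)=\sum_{t=1}^n\Big\{\log\varphi_s(\wh g_{st}(\theta))+\log\big|\det\partial_yg_s(Y_{st},\wh I_{s,t-1},\theta)\big|\Big\},
\]
and define $\mathcal L_{sn}(\theta)$ likewise with the full past $I_{s,t-1}$.

\begin{ass}\label{a1}
(i) $F_s$ has a positive density $\varphi_s$, and $y\mapsto g_s(y,I,\theta)$ is a $C^1$-diffeomorphism of $\R^{d_s}$ for all $I$ and $\theta$.

(ii) $\sqrt n(\wh\theta_{sn}-\theta_{s0})=O_p(1)$.

(iii) For every $c>0$, $\sup_{\|\theta-\theta_{s0}\|\le c/\sqrt n}\{\mathcal L_{sn}(\theta_{s0})-\wh{\mathcal L}_{sn}(\theta)\}_+=O_p(1)$.
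\end{ass}

\begin{ass}\label{a2}
For some constant $A>0$, the kernels $k_s/\varsigma_s$ are $n^A$-Lipschitz. With probability tending to one, the maps $\wh g_{st}$, $t\le n$, are all $n^A$-Lipschitz on a fixed neighbourhood of $\theta_{s0}$.
\end{ass}

\begin{ass}\label{a3}
The kernels do not depend on $n$, and $\|a_s(x)-a_s(y)\|\le C\|x-y\|$.
\end{ass}

The density $\varphi_s$ appears only in the proofs. It need not be known, and the estimator need be neither likelihood-based nor asymptotically linear. Section 5 verifies Assumption \ref{a1}(iii) in examples. The Gaussian and Laplace kernels of Section 2.1 meet Assumption \ref{a2} whenever $\beta\le n$. Assumption \ref{a3} is used only for the results that need no density. It follows from Assumption 3.5 of WLZ, which bounds the mixed second derivatives of the kernels.

\subsection{Some lemmas}

The first lemma gives (\ref{dom}). The exponent $\kappa$ is the loss in log-likelihood plus the description length of the estimator.

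\begin{lem}\label{l1}
Suppose Assumption \ref{a1}(i) holds. Let $\wt\theta$ be any estimator, $\Theta'\subset\Theta_s$ a non-random finite set, and $x\ge0$. Then $(\wh g_{st}(\wt\theta))_{t\le n}$ is $(\kappa,\delta)$-dominated with
\[
\kappa=x+\log|\Theta'|,\qquad
\delta=P\big(\wt\theta\notin\Theta'\ \text{ or }\ \mathcal L_{sn}(\theta_{s0})-\wh{\mathcal L}_{sn}(\wt\theta)>x\big).
\]
\end{lem}

The second lemma removes two independent distortions. It is the key step.

\begin{lem}\label{l2}
Let $Q_s$ be a product probability measure for $(X_{s1},\dots,X_{sB})$, and let $P_s\le e^\kappa Q_s$ be a probability measure, where $\kappa\ge1$. Put $Q=Q_1\otimes Q_2$ and $P=P_1\otimes P_2$. Let $T$ be a bounded vector-valued statistic. Suppose that for each $b$ we have $T=T_{-b}+D_b$, where $T_{-b}$ does not depend on $(X_{1b},X_{2b})$, and $D_b$ has $Q$-integral zero in $X_{1b}$ alone and in $X_{2b}$ alone. Let $q\ge2\kappa+\log B$ and $\gamma=\max_b\|D_b\|_{L^q(Q)}$. If $\|\nabla\Phi\|\le L_1$ and $\|\nabla^2\Phi\|\le L_2$, then
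\[
|E_P\Phi(T)-E_Q\Phi(T)|\le C\big(L_1\kappa\gamma+L_2\sqrt{\kappa B}\,\gamma^2\big).
\]
\end{lem}

The third lemma controls the moments. For a pair $e=\{i,j\}$ of distinct times, write $K_{s,e}=K_s(x_{si},x_{sj})/\varsigma_s$. For a matrix $c$ indexed by such pairs, put $W(c)=\sum_{e,e'}c_{ee'}K_{1,e}K_{2,e'}$.

\begin{lem}\label{l3}
Let $\beta\le n$, and suppose that every row and every column of $c$ has Euclidean norm at most $A/n$. Under $F_1^{\otimes n}\otimes F_2^{\otimes n}$ we have $\|W(c)\|_2=\|c\|$ and, for all $q\ge2$,
\[
\|W(c)\|_q\le C\big(q^2\|c\|+Aq^4\sqrt{\beta/n}\big).
\]
\end{lem}

\subsection{Asymptotics of test statistics}

Let $Z_{ijm}$ be i.i.d.\ $N(0,1)$ variables, and put
\[
\chi_m=\sum_{i,j}\lambda_{1i}\lambda_{2j}Z_{ijm}^2,\qquad
G_n(x)=P\Big(\sum_{|m|\le M}w_m(\chi_m-E\chi_m)\le x\Big).
\]
The main bound holds at every sample size.

\begin{thm}\label{t1}
Suppose the two residual vectors are independent and each is $(\kappa,\delta)$-dominated, with $\kappa\ge1$. Then, for all kernels, lags and weights as in Section 2,
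\[
\sup_x|P(T_n\le x)-G_n(x)|\le\Delta_n:=C\Big\{\frac{\kappa^{20}(M+\beta)}{n}\Big\}^{1/35}+2\delta .
\]
\end{thm}

Together with Lemma \ref{l1}, it gives the null distribution for fitted models.

\begin{thm}\label{t2}
Suppose $H_0$ and Assumption \ref{a1} hold. Then $\sup_x|P(T_n\le x)-G_n(x)|\to0$ in each of the following cases:

(i) ordinary residuals are used, Assumption \ref{a2} holds, and $M+\beta=o(n/\log^{20}n)$;

(ii) rounded residuals are used, and $M+\beta=o(n)$.

\noindent Conversely, let $M=0$ and let the innovations be observed and have bounded densities. Then there are Gaussian kernels with $\beta\asymp n$ for which the convergence fails under $H_0$.
\end{thm}

The next theorem concerns the statistics of WLZ themselves. Let $R_{sn}=\sum_{t\le n}\|\wh\eta_{st}-\eta_{st}\|^2$.

\begin{thm}\label{t3}
Under $H_0$,
\[
\sup_x\Big|P(V_n\le x)-P\Big(\sum_{|m|\le M}w_m\chi_m\le x\Big)\Big|\to0
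\]
in each of the following cases:

(i) the conditions of Theorem \ref{t2}(i) or (ii) hold with $(M+1)\beta^2$ in place of $M+\beta$;

(ii) Assumption \ref{a3} holds, $R_{1n}+R_{2n}=O_p(r_n)$ with $r_n\ge1$, and $(M+1)r_n^2=o(n)$.
\end{thm}

Part (ii) covers the setting of Theorem 3.1 of WLZ. Under their assumptions, estimation contributes $O_p(1)$ to $R_{sn}$. The cubed truncation errors have an $O_p(1)$ sum, so they contribute $O_p(n^{1/3})$ by H\"older's inequality. Hence $M=o(n^{1/3})$ is allowed, and $M=o(n)$ is allowed if the truncation errors are square summable. The limit stated by WLZ includes a term for the estimation effect. Theorem \ref{t3} shows that no such term is needed, in line with the findings of Duchesne et al.\ (2012) for empirical processes.

\section{Wild bootstrap approximations}

The law $G_n$ depends on unknown eigenvalues. We estimate it with multipliers, in the manner of Dehling and Mikosch (1994) and Chwialkowski et al.\ (2014). The models are not refitted.

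\smallskip
{\it Step 1.} Draw independent uniform signs $\xi_1,\dots,\xi_n$, independently of the data.

{\it Step 2.} Using the same signs at every lag, compute
\[
U_n^*(m)=\frac1{N(N-3)}\sum_{i\ne j}\xi_i\xi_j\wt k_{1,ij}\wt k_{2,ij},\qquad T_n^*=\sum_{|m|\le M}w_mN_mU_n^*(m).
\]

{\it Step 3.} Let $G_n^*$ be the distribution function of $T_n^*$ given the data, which can be simulated by repeating Steps 1--2. For $\alpha\in(0,1)$, reject $H_0$ if $T_n>c_\alpha^*:=\inf\{x:G_n^*(x)\ge1-\alpha\}$.

\begin{thm}\label{t4}
(i) Under the conditions of Theorem \ref{t1}, $|P(T_n>c_\alpha^*)-\alpha|\le C\Delta_n^{1/3}$.

(ii) Under the conditions of Theorem \ref{t2}(i) or (ii), $\sup_x|G_n^*(x)-G_n(x)|\to_p0$ and $P(T_n>c_\alpha^*)\to\alpha$.
\end{thm}

The last theorem shows what is gained from many lags and from small bandwidths.

\begin{thm}\label{t5}
We have $P(T_n>c_\alpha^*)\to1$ in each of the following cases.

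(i) Assumption \ref{a3} holds, $R_{sn}=o_p(n)$, $w_m=1/N_m$, $M\to\infty$ and $M=o(n)$. The sequence $(\eta_{1t},\eta_{2t})$ is stationary and ergodic, and $\Pi(\eta_{1t},\eta_{2,t+m_0})>0$ for some integer $m_0$.

(ii) Rounded residuals are used, $M=0$, $w_0=1$, and the kernels are Gaussian with bandwidth $h=n^{-2/(4r+d)}$, where $r>0$ and $d=d_1+d_2$. The pairs $(\eta_{1t},\eta_{2t})$ are i.i.d.\ with a density $\varphi$ that may depend on $n$, and the stacked series $(Y_{1t},Y_{2t})$ satisfies Assumption \ref{a1} along this sequence. The density $\varphi$ and its marginals are uniformly bounded, and $\psi=\varphi-\varphi_1\varphi_2$, with unitary Fourier transform $\wh\psi$, satisfies
\[
\int\|\omega\|^{2r}|\wh\psi(\omega)|^2\,d\omega\le C,\qquad n^{2r/(4r+d)}\|\psi\|_2\to\infty .
\]
\end{thm}

Part (i) needs neither a mixing condition nor a known bound on the lag. The rate in part (ii) is the minimax separation rate over Sobolev balls for observed i.i.d.\ pairs (Albert et al., 2022).

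\section{Examples}

Write $\ell_t(\theta)$ and $\wh\ell_t(\theta)$ for the summands of $\mathcal L_{sn}$ and $\wh{\mathcal L}_{sn}$, and take suprema over a neighbourhood of $\theta_{s0}$. For a stationary model, a second-order Taylor expansion gives Assumption \ref{a1}(iii) if $\partial_\theta\ell_t(\theta_{s0})$ is a square-integrable martingale difference and
\begin{equation}\label{suff}
E\sup_\theta\|\partial^2_\theta\ell_t(\theta)\|<\infty,\qquad \sum_{t\ge1}\sup_\theta|\wh\ell_t(\theta)-\ell_t(\theta)|<\infty\quad\text{a.s.}
\end{equation}

\subsection{Conditional mean models}

Take a stationary causal VAR($p$) model whose innovations have finite variance and whose log-density is $C^2$ with bounded Hessian. Gaussian laws qualify, as do Student laws with more than two degrees of freedom. The score is bilinear in the lagged values and the centred, square-integrable vector $\nabla\log\varphi_s(\eta_{st})$. The Hessian of $\ell_t$ is bounded by a multiple of the squared norm of the lagged values. Initial values affect only $p$ summands. Hence (\ref{suff}) holds. The Lipschitz constants of the maps $\wh g_{st}$ are $O_p(n^{1/2})$ uniformly in $t\le n$, as Assumption \ref{a2} requires.

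\subsection{Conditional variance models}

Take a strictly stationary GARCH(1,1) model $Y_{st}=\sigma_t(\theta_{s0})\eta_{st}$ with positive parameters and standardized Student innovations. Up to a term free of $\theta$,
\[
\ell_t(\theta)=\Psi\big(\eta_{st},\log\{\sigma_t(\theta_{s0})/\sigma_t(\theta)\}\big),\qquad \Psi(x,v)=v+\log\varphi_s(e^vx).
\]
The first two $v$-derivatives of $\Psi$ are bounded, and $E\,\partial_v\Psi(\eta_{st},0)=0$. We use three facts from Francq and Zako\"{\i}an (2004). The first two derivatives of $\log\sigma_t(\theta)$ have local suprema with moments of all orders. Initial values have a geometrically decaying effect on $\sigma_t^2(\theta)$ and its derivatives. Finally, $E|Y_{st}|^u<\infty$ for some $u>0$. These give (\ref{suff}) and, by Markov's inequality, the condition on $\wh g_{st}$ in Assumption \ref{a2}.

\section{Concluding remarks}

For separately fitted models with a regular likelihood, residual HSIC tests keep their null distribution at bandwidths almost as small as observed innovations allow, and with almost $n$ lags. The exponents $20$ and $1/35$ have not been optimized, and the bound is not meant as a numerical guarantee at moderate sample sizes. We have not run simulations. Two questions remain open: whether the logarithm in Theorem \ref{t2}(i) can be removed for standard estimators, and whether Theorem \ref{t5}(ii) holds without rounding.

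\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textsc{Proof of Lemma \ref{l1}.}
Given $I_{s0}$, the vector $(Y_{s1},\dots,Y_{sn})$ has density $\exp\mathcal L_{sn}(\theta_{s0})$. Fix $\theta\in\Theta'$, and let $H_\theta$ map this vector to $(\wh g_{st}(\theta))_{t\le n}$. Then
\[
P\big(H_\theta(Y_s)\in A,\ \mathcal L_{sn}(\theta_{s0})-\wh{\mathcal L}_{sn}(\theta)\le x\mid I_{s0}\big)
\le e^x\int1_A(H_\theta(y))\,e^{\wh{\mathcal L}_{sn}(\theta)}\,dy=e^xF_s^{\otimes n}(A).
\]
The equality holds because $H_\theta$ is triangular: under the density $\exp\wh{\mathcal L}_{sn}(\theta)$, each $\wh g_{st}(\theta)$ has conditional law $F_s$ given the earlier observations. Summing over $\theta\in\Theta'$ finishes the proof. \hfill$\square$

\bigskip
\noindent\textsc{Proof of Lemma \ref{l2}.}
Let $\pi_{sb}\le e^\kappa$ be the $Q_s$-density of $(X_{s1},\dots,X_{sb})$ under $P_s$, with $\pi_{s0}=1$. Put $u_{sb}=\pi_{sb}-\pi_{s,b-1}$ and $\tau_{sb}=E_Q|u_{sb}|$. Pinsker's inequality and the chain rule for relative entropy give
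\begin{equation}\label{pinsker}
\sum_b\tau_{sb}^2\le2\sum_bE_{P_s}\log\frac{\pi_{sb}}{\pi_{s,b-1}}=2E_{P_s}\log\pi_{sB}\le2\kappa .
\end{equation}
We have $E_P\Phi(T)-E_Q\Phi(T)=\sum_bE_Q[v_b\Phi(T)]$, where
\[
v_b=\pi_{1b}\pi_{2b}-\pi_{1,b-1}\pi_{2,b-1}=u_{1b}\pi_{2,b-1}+\pi_{1,b-1}u_{2b}+u_{1b}u_{2b}.
\]
Expand $\Phi(T)$ around $T_{-b}$. The constant term contributes nothing, since $v_b$ integrates to zero in $(X_{1b},X_{2b})$. In the linear term, $u_{1b}\pi_{2,b-1}\nabla\Phi(T_{-b})$ does not depend on $X_{2b}$, so it is orthogonal to $D_b$. The same holds with the two series exchanged. Therefore
\[
|E_Q[v_b\Phi(T)]|\le L_1E_Q\big[|u_{1b}u_{2b}|\,\|D_b\|\big]+L_2E_Q\big[|v_b|\,\|D_b\|^2\big].
\]
If $0\le\zeta\le e^{2\kappa}$ and $j\in\{1,2\}$, splitting at $\|D_b\|=e\gamma$ gives
\[
E_Q[\zeta\|D_b\|^j]\le(e\gamma)^j(E_Q\zeta+e^{2\kappa-q})\le(e\gamma)^j(E_Q\zeta+1/B).
\]
Both $|u_{1b}u_{2b}|$ and $|v_b|$ are at most $e^{2\kappa}$. Moreover, $E_Q|u_{1b}u_{2b}|=\tau_{1b}\tau_{2b}$ and $E_Q|v_b|\le\tau_{1b}+\tau_{2b}$. By (\ref{pinsker}) and the Cauchy--Schwarz inequality, these sum over $b$ to at most $2\kappa$ and $2\sqrt{2\kappa B}$, respectively. \hfill$\square$

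\bigskip
\noindent\textsc{Proof of Lemma \ref{l3}.}
Rescale the kernels so that $\varsigma_s=1$. The products $K_{1,e}K_{2,e'}$ are orthonormal, which gives the first claim for any $\beta$.

Apply the decoupling inequality (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1) to each series in turn. At the cost of an absolute factor in the $L^q$ norm, the four arguments of each summand may then be taken from four independent samples. Call the summands $H_{\mathbf i}$, $\mathbf i=(i_1,\dots,i_4)$. Each is centred in every argument. For such sums, Gin\'e et al.\ (2000, Section 2) give
\begin{equation}\label{glz}
E\Big|\sum_{\mathbf i}H_{\mathbf i}\Big|^q\le C^q\sum_{J\subset\{1,2,3,4\}}q^{(4+|J|)q/2}\sum_{\mathbf i_J}E\,\Sigma_{\mathbf i_J}^{q/2},
\qquad \Sigma_{\mathbf i_J}=\sum_{\mathbf i_{J^c}}E_{J^c}H_{\mathbf i}^2,
\end{equation}
where $E_{J^c}$ integrates out the arguments not in $J$. (This also follows from four applications of Rosenthal's inequality in Hilbert space.)

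The term $J=\emptyset$ is $(q^2\|c\|)^q$. Now let $J\ne\emptyset$ contain $j_s$ arguments of $K_s$, and put $j=\max(j_1,j_2)$. We have $K_s^2\le\beta_s^2$. Since the operator norm of $\Gamma_s$ is at most $\varsigma_s=1$,
\[
\int K_s(x,y)^2\,dF_s(y)=\langle a_s(x),\Gamma_sa_s(x)\rangle\le\beta_s .
\]
Fixing both times of a pair selects one row or column of $c$, and fixing one time selects at most $n$ of them. Hence
\[
\Sigma_{\mathbf i_J}\le\beta_1^{j_1}\beta_2^{j_2}A^2n^{-j}\le A^2(\beta/n)^j\le\vartheta^2,\qquad \vartheta:=A\sqrt{\beta/n}.
\]
Also $\sum_{\mathbf i_J}E\Sigma_{\mathbf i_J}=\|c\|^2$. The $q$th root of the term $J$ in (\ref{glz}) is thus at most
\[
q^4\|c\|^{2/q}\vartheta^{1-2/q}=q^{4/q}(q^2\|c\|)^{2/q}(q^4\vartheta)^{1-2/q}\le C(q^2\|c\|+q^4\vartheta).
\]
This proves the lemma. \hfill$\square$

\bigskip
\noindent\textsc{Proof of Theorem \ref{t1}.}
By scale invariance, take $\varsigma_1=\varsigma_2=1$ and $\sum w_m^2=1$. We keep this normalization through the proof of Theorem \ref{t4}. The law $G_n$ then has variance $2$. By Carbery and Wright (2001), a polynomial $p$ of degree two in standard Gaussian variables satisfies $P(|p|\le\varepsilon\|p\|_2)\le C\sqrt\varepsilon$. Passing to $L^2$ limits gives
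\begin{equation}\label{anti}
\sup_x\{G_n(x+\varepsilon)-G_n(x)\}\le C\sqrt\varepsilon .
\end{equation}

Let $T^0=T_n$ and $\xi^0_t\equiv1$. Let $T^1,T^2$ be bootstrap statistics built from independent sign sequences $\xi^1,\xi^2$. We prove the stronger statement
\begin{equation}\label{joint}
\sup_{x_0,x_1,x_2}\Big|P(T^\nu\le x_\nu,\ \nu=0,1,2)-\prod_{\nu=0}^2G_n(x_\nu)\Big|\le\Delta_n .
\end{equation}

Put $\rho=(M+\beta)/n$. We may assume that $\delta<1/2$ and that $\kappa^{20}\rho$ is below a small absolute constant. By (\ref{dom}), the minimum of the law of $\wh\eta_s$ and the measure $e^\kappa F_s^{\otimes n}$ has mass at least $1-\delta$. After normalization it is within $\delta$ of that law in total variation, and it is at most $e^{2\kappa}F_s^{\otimes n}$. At a cost of $2\delta$, and after doubling $\kappa$, we may therefore assume that $\delta=0$.

Attach $(\xi_t^1,\xi_t^2)$ to the first series at time $t$. Let $P=P_1\otimes P_2$ be the resulting law, and let $Q=Q_1\otimes Q_2$ be its counterpart with i.i.d.\ innovations in place of the residuals. Then $P_s\le e^\kappa Q_s$. Under either law, denote the residual coordinates by $x_{st}$. Set
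\[
B=\lfloor\rho^{-1/2}\rfloor,\qquad q=2\kappa+\log B .
\]
Then $\sqrt{\beta/n}\le1/B$. Since $\kappa\le\rho^{-1/20}$, we also have $q^4\le CB$. By Lemma \ref{l3}, a matrix $c$ with row and column norms at most $C/n$ and with $\|c\|\le CB^{-1/2}$ satisfies
\begin{equation}\label{small}
\|W(c)\|_{L^q(Q)}\le Cq^2B^{-1/2}.
\end{equation}
Below, the matrices depend on the signs. Their bounds do not, so we apply (\ref{small}) conditionally on the signs.

\smallskip
{\it Step 1: the centring.} View $(k_{s,ij})_{i<j}$ as a vector indexed by the pairs in $\mathcal T_m$. The array $\wt k_s$ has zero row sums, and $k_s-\wt k_s$ has the form $(y_i+y_j)$. Thus $\wt k_s=(I-O_m)k_s$, where $O_m$ is the orthogonal projection onto the $N$-dimensional space of arrays $(y_i+y_j)$. In particular, $k_s$ may be replaced by $K_s$. By symmetry, every diagonal entry of $O_m$ equals $N/\binom N2$. So every row and column of $O_m$ has norm $\{2/(N-1)\}^{1/2}$.

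Let $\Xi$ be the diagonal matrix with entries $\xi_i^\nu\xi_j^\nu$. Then $T^\nu=W(c)$, where $c$ is the sum over $m$ of the matrices
\[
\frac{2w_m}{N_m-3}(I-O_m)\,\Xi\,(I-O_m),
\]
with the column indices shifted by $m$. Let $c'$ be the corresponding sum of the matrices $(2w_m/n)\Xi$. Different lags occupy different entries of $c'$, so its rows and columns have norm at most $2/n$.

Each row and column of $(I-O_m)\Xi(I-O_m)-\Xi$ has norm at most $3\{2/(N-1)\}^{1/2}$. Also $\sum|w_m|\le\sqrt{2M+1}$ and $|1/(N_m-3)-1/n|\le C(M+1)/n^2$. Hence the rows and columns of $c-c'$ have norm at most $Cn^{-1}\sqrt{(M+1)/n}$, and
\begin{equation}\label{centre}
\|c-c'\|\le C\sqrt{(M+1)/n}.
\end{equation}

\smallskip
{\it Step 2: blocks.} Take $B$ consecutive blocks of times, each of length $\lfloor n/B\rfloor$. The core $\mathcal C_b$ of block $b$ omits its first $M$ and last $M$ times. The cores have a common size $L$, and
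\[
0\le n-BL\le B(2M+1)\le2n\sqrt\rho .
\]
Let $c''$ keep those rows $\{i,j\}$ of $c'$ for which $i$ and $j$ lie in two different cores. At most $Cn^2/B$ rows are removed, so $\|c'-c''\|\le CB^{-1/2}$. Put $\bar T^\nu=W(c'')$. By (\ref{small}), (\ref{centre}) and $P\le e^{2\kappa}Q$,
\begin{equation}\label{block}
E_P|T^\nu-\bar T^\nu|\le e^{2\kappa/q}\|T^\nu-\bar T^\nu\|_{L^q(Q)}\le Cq^2B^{-1/2}.
\end{equation}
Explicitly, $\bar T^\nu=\sum_{b<b'}H^\nu(A_b,A_{b'})$, where $A_b=(A_{bm}^\nu)_{m,\nu}$ and
\[
A_{bm}^\nu=\sum_{t\in\mathcal C_b}\xi_t^\nu\,a_1(x_{1t})\otimes a_2(x_{2,t+m}),\qquad
H^\nu(A_b,A_{b'})=\frac2n\sum_mw_m\langle A^\nu_{bm},A^\nu_{b'm}\rangle .
\]
The vector $A_b$ depends only on block $b$ of the two series.

\smallskip
{\it Step 3: from $P$ to $Q$.} Let $X_{sb}$ be block $b$ of series $s$. Integrating $A_b$ under $Q$ over either $X_{1b}$ or $X_{2b}$ gives zero. Lemma \ref{l2} therefore applies to $\bar T=(\bar T^0,\bar T^1,\bar T^2)$ with $D_b^\nu=\sum_{b'\ne b}H^\nu(A_b,A_{b'})$. The matrix of $D_b^\nu$ consists of at most $n^2/B$ rows of $c'$, so (\ref{small}) gives $\gamma\le Cq^2B^{-1/2}$.

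Let $0<\varepsilon\le1$, and let $\Phi:\R^3\to[0,1]$ have derivatives of orders one to three bounded by $C\varepsilon^{-3}$. Since $\kappa\le q$,
\begin{equation}\label{PQ}
|E_P\Phi(\bar T)-E_Q\Phi(\bar T)|\le C\varepsilon^{-3}q^{9/2}B^{-1/2}.
\end{equation}

\smallskip
{\it Step 4: Gaussian replacement.} Under $Q$, the $A_b$ are i.i.d.\ and centred. Two summands, indexed by $(t,m,\nu)$ and $(t',m',\nu')$, are uncorrelated unless the triples coincide. So the components $A_{bm}^\nu$ are uncorrelated, and each has covariance $L\,\Gamma_1\otimes\Gamma_2$. Let $A_b^G$ be independent centred Gaussian vectors with the covariance of $A_b$, independent of everything else.

The matrix of $H^\nu(A_1,A_2)$ has norm at most $2/B$. Lemma \ref{l3} with $q=4$ gives $\|H^\nu(A_1,A_2)\|_4\le C/B$. Making one argument Gaussian multiplies the fourth moment by at most $3$. Indeed, given the other argument, the result is normal with the same conditional variance.

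Replace $A_b$ by $A_b^G$, one block at a time. The statistic is affine in the vector being replaced, so the Taylor terms of orders up to two have equal means. Given that vector, the part of the statistic involving it is a sum of $B-1$ independent centred terms. Its $L^4$ norm is thus at most $CB^{-1/2}$. Each replacement costs at most $C\varepsilon^{-3}B^{-3/2}$, and all of them together cost at most $C\varepsilon^{-3}B^{-1/2}$.

After the replacement, the three coordinates are independent. In the eigenbasis of $\Gamma_1\otimes\Gamma_2$, each has the form
\[
\frac{BL}{n}\sum_{m,i,j}w_m\lambda_{1i}\lambda_{2j}\Big\{\Big(B^{-1/2}\sum_bZ_{bijm}\Big)^2-1-\frac1B\sum_b(Z_{bijm}^2-1)\Big\}
\]
with i.i.d.\ standard normal $Z_{bijm}$. This is within $CB^{-1/2}$ in $L^2$ of a variable with law $G_n$.

\smallskip
{\it Step 5: smoothing.} We have $q\le C\kappa\log(1/\rho)$, so
\[
q^{9/2}B^{-1/2}\le C\kappa^{9/2}\rho^{9/40}\le C(\kappa^{20}\rho)^{1/5}.
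\]
Bound the indicator in (\ref{joint}) from above and below by products of smooth steps of width $\varepsilon$. By (\ref{anti}), (\ref{block}), (\ref{PQ}) and Step 4, the left side of (\ref{joint}) is at most
\[
C\varepsilon^{-3}(\kappa^{20}\rho)^{1/5}+C\sqrt\varepsilon .
\]
Take $\varepsilon=(\kappa^{20}\rho)^{2/35}$ and restore the term $2\delta$. This proves (\ref{joint}), and letting $x_1,x_2\to\infty$ proves the theorem. \hfill$\square$

\bigskip
\noindent\textsc{Proof of Theorem \ref{t2}.}
In both cases we show that the left side of (\ref{joint}) tends to zero. Fix $\delta>0$.

(ii) Let $\Theta'$ consist of the points of $n^{-1/2}\mathbb Z^{p_s}$ within $c/\sqrt n$ of $\theta_{s0}$. Its size is bounded. By Assumption \ref{a1} and Lemma \ref{l1}, with $c$ and $x$ large, the rounded residuals are eventually $(\kappa,\delta)$-dominated with $\kappa$ independent of $n$. Apply (\ref{joint}), and then let $\delta\to0$.

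(i) Round $\wh\theta_{sn}$ to the finer lattice $n^{-2A-4}\mathbb Z^{p_s}$. The same argument gives $(\kappa,\delta)$-domination with $\kappa=O(\log n)$. So the claim holds for the finely rounded residuals.

By Assumption \ref{a2}, with probability tending to one this rounding changes every $k_{s,ij}$ by at most $Cn^{-4}$. In the projection formula of Step 1, change one kernel array at a time. Represent the other by $K_s$, whose entries are at most $\beta_s\le n$ in absolute value. By the Cauchy--Schwarz inequality, $N_mU_n(m)$ and $N_mU_n^*(m)$ change by at most $Cn^{-2}$, whatever the signs. Hence each $T^\nu$ changes by at most $Cn^{-3/2}$, which is negligible by (\ref{anti}).

For the converse, take a common bandwidth $h$ with $h^{d_1+d_2}=u/n^2$, where $u>0$ is fixed. Then $\beta\asymp n$ and $E|K_{s,e}|\le Ch^{d_s/2}$. The bound (\ref{centre}) and the identity $\|W(c-c')\|_2=\|c-c'\|$ hold for any $\beta$. Therefore
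\[
E|T_n|\le E|W(c')|+Cn^{-1/2}\le Cnh^{(d_1+d_2)/2}+o(1)=C\sqrt u+o(1).
\]
So $T_n$ falls in $[-u^{1/4},u^{1/4}]$ with probability at least $1-Cu^{1/4}-o(1)$. By (\ref{anti}), $G_n$ gives this interval mass at most $Cu^{1/8}$. For small $u$, the two laws stay apart. \hfill$\square$

\bigskip
\noindent\textsc{Proof of Theorem \ref{t3}.}
(i) First consider dominated residuals, with the reduction to $P\le e^{2\kappa}Q$ used for Theorem \ref{t1}. At lag $m$, write $a_{1t}=a_1(x_{1t})$ and $a_{2t}=a_2(x_{2,t+m})$, and let bars denote averages over $\mathcal T_m$. Then
\begin{align*}
NS_n(m)&=\Big\|N^{-1/2}\sum_ta_{1t}\otimes a_{2t}-N^{1/2}\bar a_1\otimes\bar a_2\Big\|^2\\
&=\frac2N\sum_{i<j}\langle a_{1i},a_{1j}\rangle\langle a_{2i},a_{2j}\rangle+E\chi_m+\omega_m .
\end{align*}
Here $\omega_m$ consists of the $Q$-centred average of $\|a_{1t}\|^2\|a_{2t}\|^2$ and the two terms involving $\bar a_1\otimes\bar a_2$.

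A sum of $N$ independent centred Hilbert-valued variables bounded by $z$ has $L^q$ norm at most $Cz\sqrt{qN}$. Since $\|a_{st}\|^2\le\beta_s$, H\"older's inequality gives $\|\omega_m\|_{L^q(Q)}\le Cq^2\beta/\sqrt n$. With $q=2\kappa$,
\[
E_P\Big|\sum_mw_m\omega_m\Big|\le C\kappa^2\beta\sqrt{(M+1)/n}\to0 .
\]
The weighted sum of the leading terms is $W(c)$ for a matrix $c$ that differs from $c'$ only in having $1/N_m$ in place of $1/n$. It satisfies the bounds of Step 1, so Steps 2--5 apply to it. With (\ref{anti}), this proves the claim whenever $\kappa^{20}(M+1)\beta^2/n\to0$ and $\delta$ can be taken arbitrarily small.

The two rounding arguments in the proof of Theorem \ref{t2} now apply. For the fine rounding, note that $S_n(m)$ is bilinear in the two kernel arrays, is unchanged by centring either kernel, and is bounded by $4\max|k_{1,ij}|\max|k_{2,ij}|$.

(ii) Let $V_n^0$ be computed from the innovations. The argument for (i), with $\kappa=1$ and $\delta=0$, proves the claim for $V_n^0$ and uses no density. Let $\wh C_m$ and $C_m$ be the sample cross-covariance operators of the features at lag $m$, computed from the residuals and the innovations respectively. Then $S_n(m)=\|\wh C_m\|^2$ and $E[N\|C_m\|^2]\le C$.

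Put $z_{st}=a_s(\wh\eta_{st})-a_s(\eta_{st})$, so that $\sum_t\|z_{st}\|^2\le CR_{sn}$. We have
\[
N(\wh C_m-C_m)=\sum_{t\in\mathcal T_m}\big\{(z_{1t}-\bar z_1)\otimes a_2(\eta_{2,t+m})+a_1(\eta_{1t})\otimes(z_{2,t+m}-\bar z_2)+(z_{1t}-\bar z_1)\otimes z_{2,t+m}\big\}.
\]
Given the first series, the first sum has second moment at most $CR_{1n}$. The second sum is symmetric to it. The third has squared norm at most $CR_{1n}R_{2n}$. For fixed $c$, let $\mathcal E=\{R_{1n}\le cr_n,\ R_{2n}\le cr_n\}$. Then $E[N\|\wh C_m-C_m\|^21_{\mathcal E}]\le Cr_n^2/n$, and so
\[
E\big[|V_n-V_n^0|1_{\mathcal E}\big]\le C\sqrt{M+1}\,\big(r_n/\sqrt n+r_n^2/n\big)\to0 .
\]
Since $c$ is arbitrary, $V_n-V_n^0=o_p(1)$, and (\ref{anti}) finishes the proof. \hfill$\square$

\bigskip
\noindent\textsc{Proof of Theorem \ref{t4}.}
Let $\Delta\in(0,1]$ be any upper bound for the left side of (\ref{joint}). Given the data, $T^1$ and $T^2$ are i.i.d.\ with law $G_n^*$. Hence, for each $x$,
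\begin{equation}\label{two}
E\{G_n^*(x)-G_n(x)\}^2=P(T^1\le x,T^2\le x)-2G_n(x)P(T^1\le x)+G_n(x)^2\le3\Delta .
\end{equation}
Put $u=\Delta^{1/3}$. As $G_n$ is continuous, we can choose $x_\pm$ with $G_n(x_\pm)=1-\alpha\pm u$. If one of these levels lies outside $(0,1)$, the corresponding inequality below is trivial. By (\ref{two}) and Chebyshev's inequality, each of the events $\{c_\alpha^*>x_+\}$ and $\{c_\alpha^*\le x_-\}$ has probability at most $3u$. Therefore
\[
\alpha-4u-\Delta\le P(T_n>c_\alpha^*)\le\alpha+4u+\Delta ,
\]
which proves (i).

For (ii), the proof of Theorem \ref{t2} shows that we can take $\Delta\to0$. This gives the size. Uniform convergence follows from (\ref{two}) at the $j/J$-quantiles of $G_n$, $0<j<J$, by monotonicity and then letting $J\to\infty$. \hfill$\square$

\bigskip
\noindent\textsc{Proof of Theorem \ref{t5}.}
Write $E^*$ for expectation over the signs. Chebyshev's inequality and the orthogonality of the products $\xi_i\xi_j$ give
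\begin{equation}\label{crit}
c_\alpha^*\le(E^*T_n^{*2}/\alpha)^{1/2},\qquad
E^*U_n^*(m)^2=\frac4{N^2(N-3)^2}\sum_{i<j}\wt k_{1,ij}^2\wt k_{2,ij}^2 .
\end{equation}

(i) The kernels are fixed and bounded, so (\ref{crit}) gives $c_\alpha^*\le CM/n\to0$. Also $|U_n(m)-S_n(m)|\le C/n$ and $S_n(m)\ge0$. Hence $T_n\ge S_n(m_0)-CM/n$ for large $n$. By Assumption \ref{a3} and $R_{sn}=o_p(n)$, we have $\|\wh C_{m_0}-C_{m_0}\|\to_p0$. The ergodic theorem then gives $S_n(m_0)\to_p\Pi(\eta_{1t},\eta_{2,t+m_0})>0$.

(ii) By Lemma \ref{l1} for the stacked series, for each $\delta>0$ the vector of residual pairs is eventually $(\kappa,\delta)$-dominated by the i.i.d.\ law with density $\varphi$, with $\kappa$ bounded. It therefore suffices to show that the acceptance probability tends to zero when the innovations are observed.

Scale the kernels so that their product is the $N(0,h^2I_d)$ density $\phi_h$ of the difference of the arguments. By Plancherel's theorem,
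\[
EU_n(0)=\int e^{-h^2\|\omega\|^2/2}|\wh\psi(\omega)|^2\,d\omega\ge e^{-1/2}\big(\|\psi\|_2^2-Ch^{2r}\big).
\]
Any two pairs $\{i,j\}$ and $\{i',j'\}$ can be labelled so that $\{j,j'\}$ is disjoint from $\{i,i'\}$. Then $(\eta_{1j},\eta_{2j'})$ has a bounded density and is independent of $(\eta_{1i},\eta_{2i'})$. Thus $E[k_{1,ij}^2k_{2,i'j'}^2]\le Ch^{-d}$. By Minkowski's inequality, the same bound holds for $E[\wt k_{1,ij}^2\wt k_{2,ij}^2]$ and for the second moment of the kernel of the U-statistic.

The first Hoeffding projection of that kernel is, up to an additive constant, one half of $\phi_h*\psi$ centred in each argument. The densities are bounded, so its variance is at most $C\|\psi\|_2^2$. Since $n^{-2}h^{-d}=h^{4r}$, Hoeffding's variance formula and (\ref{crit}) give
\[
U_n(0)-EU_n(0)=O_p\big(n^{-1/2}\|\psi\|_2+h^{2r}\big),\qquad c_\alpha^*/n\le O_p(h^{2r}).
\]
Both bounds are $o_p(\|\psi\|_2^2)$, because $\|\psi\|_2/h^r\to\infty$ and $h^r\ge n^{-1/2}$. The test therefore rejects with probability tending to one. \hfill$\square$

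\end{document}
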